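# Global and Exact Convergence of Hessian-Gradient Dynamics for Monotone Problems With Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mudrik, Kaminer, Kragelund, and Clark design continuous-time optimizers by forcing an optimization Lyapunov function (OLF) to follow an exponential, finite-time, fixed-time, or prescribed-time decay law. For nonlinear convex constraints, their a priori guarantees require strong monotonicity, a bounded feasible set with a Slater point, and a small initial residual. The limit is a smoothed approximation of the solution. This paper removes these restrictions. We construct a closed-form, continuously differentiable OLF whose only critical points correspond to exact Karush–Kuhn–Tucker (KKT) points, for every smooth monotone problem with convex constraints. Its Hessian-gradient dynamics follow the chosen law exactly from every initial state, provided that a KKT point exists or the solution set is nonempty and bounded. In the first case the KKT residual vanishes. In the second, the decision variable converges to the exact solution set without any constraint qualification. A first-order variant converges to a single KKT point whenever one exists. For constrained optimization, we also prove that the original dynamics converge globally without modification.

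**Index Terms.** Lyapunov methods; constrained optimization; minimax problems; generalized Nash equilibria; fixed-time convergence; prescribed-time convergence.

## I. Introduction

An optimizer inside a feedback system may have to deliver its answer by a deadline, from a starting point that the designer does not choose. Finite-time (FT) [3], fixed-time (FxT) [4], and prescribed-time (PT) [5] stability describe such requirements. Mudrik et al. [1] turn them into a design procedure. One selects an OLF $V$ and a decay law $\sigma$, and the Hessian-gradient dynamics (HGD) enforce $\dot V=-\sigma(V,t)$. The feedback neither inverts a matrix nor projects onto the feasible set.

The procedure succeeds if $V$ has no critical point at a positive level and the state does not escape while $V$ is positive. For the squared residual used in [1], these properties are proved under strong monotonicity. With nonlinear constraints, the initial value of $V$ must also lie below a threshold $c^\ast$ [1, Cors. IV.9, V.2, Thm. VI.2]. The result for merely convex-concave problems is local and assumes the required regularity [1, Thm. V.1]. The distributed sequel [2] retains strong monotonicity, the threshold, and the smoothing error.

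Other approaches impose different conditions. The proximal FxT flow of [6] treats strongly monotone problems. The flows of [7] allow nonmonotone operators, but assume error bounds or growth conditions and handle constraints by projection. The multiplier dynamics of [8] converge globally, in infinite time, for strongly convex costs with affine constraints. The FxT flows of [9], [10] for convex programs are interior-point Newton flows, which solve a linear system at each instant. The general relation between asymptotic and FxT stability is studied in [11]. Convergence rates for descent on a squared residual rely on Jacobian conditions [12], and descent on D-gap functions can avoid spurious stationary points by changing the function during the run [15]. Table I compares the closest results.

**Table I. Guarantees for constrained problems.**

| Result | Operator | Constraints | Initial state | Target | Feedback uses |
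|---|---|---|---|---|---|
| [6] | strongly monotone, Lipschitz | convex | any | exact | projection |
| [7] | Lipschitz, growth condition | convex | feasible | exact | projection |
| [1], [2] | strongly monotone | convex, bounded, Slater | $V<c^\ast$ | smoothed | Jacobian-vector product |
| [1] | strongly monotone, Lipschitz | affine, full row rank | any | smoothed | Jacobian-vector product |
| **Thm. IV.1** | **monotone** | **convex** | **any** | **exact** | Jacobian-vector product |
| **Thm. V.1** | **monotone** | **convex** | **any** | **exact** | first-order data |

Our main contribution is an OLF that has both required properties under monotonicity and solvability alone. It lives on the same state space as that of [1] and contains no smoothing parameter or problem constant. It covers constrained optimization, constrained minimax problems, and generalized Nash equilibrium (GNE) seeking under all four laws. To our knowledge, no earlier projection-free and inverse-free design has this reach.

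The construction combines known ingredients. These are the Fischer–Burmeister (FB) function [17], squared multipliers [18], and Auslender's gap function together with its descent property for monotone operators [13], [14]. Pairing a residual with a duality gap is also the basis of the homogeneous model of [16]. The new elements are the particular combination and the global gradient bound that it satisfies.

Section II states the problem and recalls the design of [1]. Section III constructs the OLF, and Section IV gives the main theorem. Section V presents the first-order variant, and Section VI removes the threshold from the original dynamics for constrained optimization. Section VII concludes. The longer proofs are given in full in the Appendix.

## II. Mathematical Background

Norms are Euclidean, $\operatorname{col}$ stacks vectors, and $a^+=\max(a,0)$ acts componentwise. For a vector-valued map, $\nabla$ denotes the Jacobian.

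### A. Problem Statement

Let $F:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^p$, and $h(x)=Ax-b\in\mathbb R^q$. Set $X=\{x:g(x)\le0,\ h(x)=0\}$. We seek a point of

$$X^\star=\{x\in X:\langle F(x),y-x\rangle\ge0\ \text{ for all }y\in X\}.$$

The choice $F=\nabla J$ gives constrained minimization. The operator $\operatorname{col}(\nabla_1J,-\nabla_2J)$ gives the constrained saddle points of [1, Sec. V]. The pseudogradient of a game gives its variational GNEs.

**Assumption II.1 (Monotone Data).** $F\in C^1$, each $g_j\in C^2$ is convex, and for some $m\ge0$,

$$\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2\qquad\text{for all }x,y.$$

This assumption is in force throughout, and $m=0$ is allowed. A *KKT point* is a triple $(x,\nu,\mu)$ with

$$F(x)+\nabla g(x)^\top\nu+A^\top\mu=0,\qquad x\in X,\qquad \nu\ge0,\qquad \nu^\top g(x)=0 .$$

Its first component lies in $X^\star$. A *Slater point* is a point of $X$ at which $g<0$.

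**Assumption II.2 (Solvability).** At least one of the following holds:

- (a) a KKT point exists;
- (b) $X^\star$ is nonempty and bounded.

Case (b) holds whenever $X\ne\emptyset$ and either $X$ is bounded or $m>0$ [13, Cor. 2.2.5, Thm. 2.3.3].

### B. Decay Laws and Feedback

The exponential, FT, FxT, and PT laws are, respectively,

$$\sigma(V,t)=kV,\qquad kV^\gamma,\qquad k_1V^\gamma+k_2V^\delta,\qquad \frac{kV}{T-t},\tag{1}$$

with positive constants and $0<\gamma<1<\delta$. Let $v$ solve $\dot v=-\sigma(v,t)$, where $v(0)>0$ is the initial value of the Lyapunov function in use. Then $v$ is positive on $[0,T_{\rm s})$ and tends to zero at $T_{\rm s}$. For the four laws,

$$T_{\rm s}=\infty,\qquad T_{\rm s}=\frac{v(0)^{1-\gamma}}{k(1-\gamma)},\qquad T_{\rm s}\le\frac1{k_1(1-\gamma)}+\frac1{k_2(\delta-1)},\qquad T_{\rm s}=T .$$

For a state $z=\operatorname{col}(x,\lambda,\mu)\in\mathbb R^{n+p+q}$ and a nonnegative $V\in C^1$, the HGD of [1] are

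$$\dot z=-\sigma(V(z),t)\,\frac{\nabla V(z)}{\|\nabla V(z)\|^2}.\tag{2}$$

A *trajectory* is a maximal solution in $\{V>0\}$, with $t<T$ under the PT law. If $\nabla V\neq0$ on this set, trajectories exist by Peano's theorem. Our statements apply to every trajectory.

### C. The Smoothed Design

Let $\phi_\varepsilon(a,b)=\sqrt{a^2+b^2+\varepsilon^2}-a-b$ and $\tilde\lambda_j=\frac12\big(\lambda_j+\sqrt{\lambda_j^2+\varepsilon^2}\big)$. For $\varepsilon>0$, the design of [1] uses

$$S_\varepsilon=\operatorname{col}\big(F+\nabla g^\top\tilde\lambda+A^\top\mu,\ \phi_\varepsilon(\lambda,-g),\ h\big),\qquad V_\varepsilon=\tfrac12\|S_\varepsilon\|^2.$$

Suppose that $m>0$, $A$ has full row rank, and a Slater point exists. Then $S_\varepsilon$ has a unique zero $z^\star_\varepsilon$, whose primal part is within $O(\varepsilon)$ of the solution [1, Lem. IV.5]. If $X$ is also bounded, there is $c^\ast>0$ such that HGD converge to $z_\varepsilon^\star$ whenever $V_\varepsilon(z(0))<c^\ast$ [1, Thm. VI.2].

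**Example II.3.** Minimize $x$ subject to $x^4-1\le0$. The feasible set is compact and has a Slater point. At $(x,\lambda)=(0,\varepsilon^2/2)$ we have $S_\varepsilon=(1,0)$, and the first component $1+4\tilde\lambda x^3$ has zero gradient. Thus $V_\varepsilon=1/2$ and $\nabla V_\varepsilon=0$, so (2) is undefined there. A global theorem for $m=0$ therefore needs a different OLF.

## III. An Exact Optimization Lyapunov Function

### A. Stationarity Mapping and OLF

Set $\nu_j=(\lambda_j^+)^2$ and define

$$s=F(x)+\nabla g(x)^\top\nu+A^\top\mu,\qquad r=\phi_0(\lambda,-g(x)),\qquad S=\operatorname{col}(s,r,h).$$

The OLF couples the residual $S$ with a scalar gap $\theta$:

$$\boxed{\ \theta=x^\top s-\nu^\top g(x)-\mu^\top h(x),\qquad W=\theta+\sqrt{\theta^2+\|S\|^2},\qquad V=\tfrac12W^2.\ }\tag{3}$$

Write $\mathcal S=\{z:S(z)=0\}$. The definitions give

$$W^2=2W\theta+\|S\|^2,\qquad r_j\ge g_j(x),\qquad r_j\ge-\lambda_j.\tag{4}$$

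Without constraints, $W(x)=\max_y\,2\langle F(x),x-y\rangle/(1+\|y\|^2)$, which is a weighted gap function. Unlike $\|F\|$, it has a nonzero slope on regions where $F$ is a nonzero constant.

**Lemma III.1 (Exactness).** The function $V$ is $C^1$ on $\mathbb R^{n+p+q}$ and vanishes exactly on $\mathcal S$. The map $z\mapsto(x,\nu,\mu)$ is a bijection from $\mathcal S$ onto the set of KKT points.

*Proof.* The equation $\phi_0(a,b)=0$ is equivalent to $a,b\ge0$ and $ab=0$, which gives the bijection. If $S=0$, then $\theta=0$ and $W=0$. If $S\neq0$, then $W>0$.

The function $\phi_0$ is Lipschitz, vanishes at the origin, and is smooth elsewhere, so $\phi_0^2\in C^1$. Hence $\theta$ and $\|S\|^2$ are $C^1$, and $W$ is $C^1$ off $\mathcal S$. Since $W$ is locally Lipschitz everywhere, $V$ is $C^1$ with zero gradient on $\mathcal S$. ∎

### B. Global Regularity

The next lemma proves the regularity condition of [1] on the whole space. It does not need solvability.

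**Lemma III.2 (Gradient Bound).** For every $z\notin\mathcal S$,

$$\|\nabla W(z)\|\ge\frac{W^3}{(W^2+\|S\|^2)\,D}>0,\qquad D=\|z\|+\frac{\|S\|+2p}{W}+2\sum_{j=1}^p g_j(-s/W)^+ .\tag{5}$$

*Proof sketch.* We differentiate $W$ along an explicit direction of length at most $D$. The derivatives of $F$ and $\nabla g$ contribute a nonnegative quadratic form. A correction in the multiplier components absorbs the indefinite FB terms. The full proof is in Appendix A.

### C. Error Bounds and Sublevel Sets

For $y\in\mathbb R^n$, define

$$\Gamma(z,y)=\langle F(x),x-y\rangle-\nu^\top g(y)-\mu^\top h(y).$$

If $y\in X$, then $\Gamma(z,y)\ge\langle F(x),x-y\rangle$.

**Lemma III.3 (Error Bounds).** For every $z\notin\mathcal S$ and $y\in\mathbb R^n$,

$$\Gamma(z,y)+\frac{\|s+Wy\|^2+\|r\|^2+\|h(x)\|^2}{2W}\le\frac W2\,(1+\|y\|^2).\tag{6}$$

For $z\in\mathcal S$, we have $\Gamma(z,y)\le0$. If $(x^\star,\nu^\star,\mu^\star)$ is a KKT point of norm $R$, then for all $z$,

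$$\|S\|\le\big(R+\sqrt{1+R^2}\big)W,\qquad m\|x-x^\star\|^2\le\tfrac12(1+R^2)W.\tag{7}$$

*Proof.* Convexity gives $\nabla g_j(x)^\top(x-y)-g_j(x)\ge-g_j(y)$, and hence

$$\Gamma(z,y)\le\theta-y^\top s.\tag{8}$$

The right side vanishes on $\mathcal S$. Off $\mathcal S$, substituting $\theta=(W^2-\|S\|^2)/(2W)$ and completing the square gives (6).

The KKT conditions, convexity, and (4) give

$$\langle F(x^\star),x-x^\star\rangle\ge-\nu^{\star\top}g(x)-\mu^{\star\top}h(x)\ge-\nu^{\star\top}r-\mu^{\star\top}h(x).$$

Taking $y=x^\star$ in (8) therefore yields $\theta\ge m\|x-x^\star\|^2-R\|S\|$. This proves (7) on $\mathcal S$. Off $\mathcal S$, inserting it into (4) gives

$$2mW\|x-x^\star\|^2+(\|S\|-RW)^2\le(1+R^2)W^2,$$

which implies both bounds. ∎

**Lemma III.4 (Sublevel Sets).** Let $w>0$ and $\Omega_w=\{W\le w\}$.

- (i) Under Assumption II.2(b), $x$ is bounded on $\Omega_w$.
- (ii) Under either case of Assumption II.2, $S$ is bounded on $\Omega_w$.
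- (iii) If Assumption II.2(b) holds, a Slater point exists, and $A$ has full row rank, then $\Omega_w$ is compact.

*Proof sketch.* By (6), an escape direction for $x$ would generate a ray of solutions. Testing (6) at and near a Slater point bounds the multipliers. The full proof is in Appendix B.

## IV. Optimization, Minimax, and GNE Seeking Problems

### A. Main Result

**Theorem IV.1 (Global and Exact Convergence of HGD).** Let Assumptions II.1 and II.2 hold, and let $V$ be given by (3). For every law in (1) and every $z(0)\notin\mathcal S$, each trajectory of (2) is defined exactly on $[0,T_{\rm s})$ and satisfies $V(z(t))=v(t)$. Moreover, with limits taken as $t\to T_{\rm s}$, the following hold.

- (i) Every cluster point of $x(t)$ lies in $X^\star$.
- (ii) If $(x^\star,\nu^\star,\mu^\star)$ is a KKT point of norm $R$, then for all $t<T_{\rm s}$,
$$\|S(z(t))\|\le\big(R+\sqrt{1+R^2}\big)\sqrt{2v(t)},\qquad m\|x(t)-x^\star\|^2\le(1+R^2)\sqrt{v(t)/2}.$$
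- (iii) If $X^\star$ is nonempty and bounded, then $x(t)$ is bounded and $\operatorname{dist}(x(t),X^\star)\to0$.
- (iv) If, in addition to the hypothesis of (iii), a Slater point exists and $A$ has full row rank, then $\mathcal S$ is nonempty, compact, and Lyapunov stable, and $\operatorname{dist}(z(t),\mathcal S)\to0$.

*Proof sketch.* While $V$ stays above a positive level, Lemmas III.2 and III.4 bound the velocity by a multiple of $1+\|z\|$. The state therefore cannot escape before $T_{\rm s}$. The error bounds then convert the decay of $V$ into (i)–(iv). The full proof is in Appendix C.

### B. Consequences and Examples

*Strongly monotone problems.* Under the standing assumption of [1, Thm. VI.2], all four conclusions hold. From every initial state, $x(t)$ converges to the exact variational GNE. This requires no bounded feasible set, affine inequalities, or Lipschitz pseudogradient. The same applies to [1, Cors. IV.9, V.2]. There the active constraint gradients are linearly independent, so $\mathcal S$ is a single point and the whole state converges to it.

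*Convex-concave problems.* Under the structural hypotheses of [1, Thm. V.1], all four conclusions again hold. The regularity and Łojasiewicz assumptions of that theorem are no longer needed, and the initial state is arbitrary. Example II.3 is also covered.

**Example IV.2 (No Multipliers).** The problem of minimizing $x$ subject to $x^2\le0$ has no KKT point. Part (iii) still gives $x(t)\to0$ under every law. The multiplier diverges, but only as $t\to T_{\rm s}$.

**Remark IV.3 (Path Length and Velocity).** In the setting of (iv), let $F$ and $g$ be real analytic or semialgebraic. Then $V$ is a $C^1$ subanalytic function, so it satisfies a Łojasiewicz gradient inequality near each of its zeros [22, Thm. 3.1]. By compactness, $\|\nabla V\|\ge c_{\rm L}V^\eta$ near $\mathcal S$ for some $c_{\rm L}>0$ and $\eta<1$. Hence $\|\dot z\|\le-\dot v/(c_{\rm L}v^\eta)$ near the end of the run. As in [1], the trajectory has finite length and converges to a single point. Its velocity under the PT law is bounded if $k\ge1/(1-\eta)$. We claim no velocity bound for general data.

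## V. A First-Order Realization

When $X^\star$ is unbounded, Theorem IV.1 controls the residual but does not assert that the state converges. We now obtain convergence to a point by applying the same formula to the augmented Lagrangian operator [19]. Let $\hat\nu=(\lambda+g(x))^+$ and

$$M(z)=\operatorname{col}\big(F(x)+\nabla g(x)^\top\hat\nu+A^\top\mu,\ \lambda-\hat\nu,\ -h(x)\big).$$

The zero set $\mathcal K$ of $M$ is the set of KKT points. Define

$$\hat\theta=\langle M,z\rangle,\qquad \hat W=\hat\theta+\sqrt{\hat\theta^2+\|M\|^2},\qquad \hat V=\tfrac12\hat W^2 .$$

The function $\hat V$ is locally Lipschitz and vanishes exactly on $\mathcal K$. Off $\mathcal K$, use the feedback

$$\dot z=-\frac{\sigma(\hat V,t)}{2\hat V}\,\hat d(z),\qquad \hat d(z)=z+\frac{M(z)}{\hat W(z)}.\tag{9}$$

It requires only values of $F$, $g$, and $\nabla g$. It is a time-scaled Tikhonov flow [20] whose coefficient is the state feedback $\hat W$. The closest earlier rule we know is the adaptive anchor of [21]. Its coefficient, $-\|M\|^2/(2\hat\theta)$ for an anchor at the origin, is positive only where $\hat\theta<0$.

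**Theorem V.1 (Convergence to a KKT Point).** Let Assumption II.1 hold and suppose $\mathcal K\neq\emptyset$. For every law in (1) and every $z(0)\notin\mathcal K$, the unique maximal solution of (9) is defined on an interval $[0,t_+)$ with $t_+\le T_{\rm s}$. It satisfies $\hat V(z(t))\le v(t)$ and converges to a KKT point as $t\to t_+$.

*Proof sketch.* Along $-\hat d$, monotonicity makes $\hat W$ decay at least at unit exponential rate. The orbit either reaches $\mathcal K$ or converges to its least-norm element. The full proof is in Appendix D.

The hypothesis $\mathcal K\ne\emptyset$ is clearly necessary for this conclusion.

## VI. Constrained Optimization With the Smoothed Mapping

The threshold $c^\ast$ in [1] comes from compactness of sublevel sets, which can fail at higher levels. For $J=x^2/2$ and $g=x^2-1$, we have $V_\varepsilon(0,\lambda)\to1/2$ as $\lambda\to\infty$. For optimization problems, the trajectories nevertheless remain bounded.

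**Theorem VI.1 (Global Convergence of the Original HGD).** Let Assumption II.1 hold with $F=\nabla J$ and $m>0$. Suppose that $X$ is bounded and has a Slater point, and that $A$ has full row rank. For every $\varepsilon>0$, every law in (1), and every $z(0)\neq z_\varepsilon^\star$, each trajectory of (2) with $V=V_\varepsilon$ is defined on $[0,T_{\rm s})$, satisfies $V_\varepsilon(z(t))=v(t)$, and converges to $z^\star_\varepsilon$.

*Proof sketch.* A Lagrangian with a logarithmic correction, minus a multiple of $V_\varepsilon$, is nondecreasing along the trajectory. By Slater's condition, it would tend to $-\infty$ if a multiplier diverged. The full proof is in Appendix E.

Thus [1, Cor. IV.9] holds with $c^\ast=\infty$.

## VII. Conclusions

Coupling the KKT residual with a gap term gives an exact OLF with no spurious critical points for monotone problems with convex constraints. Its HGD realize all four decay laws from every initial state. A first-order variant converges to a KKT point whenever there is one. These are continuous-time guarantees and do not bound the cost of numerical integration. We have not determined whether the HGD state stays bounded when $X^\star$ is unbounded, or whether Theorem VI.1 extends to operators that are not gradients.

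## Appendix: Proofs

### A. Proof of Lemma III.2

Fix $z\notin\mathcal S$, and evaluate $g$ and $h$ at $x$ unless another argument is shown. Set

$$\rho_j=\sqrt{\lambda_j^2+g_j^2},\qquad \alpha_j=1-\lambda_j/\rho_j,\qquad \beta_j=1+g_j/\rho_j,$$

with $\alpha_j=\beta_j=1$ if $\rho_j=0$. Then $\alpha_j,\beta_j\in[0,2]$ and

$$r_j=\rho_j-\lambda_j+g_j=\beta_jg_j-\alpha_j\lambda_j .\tag{10}$$

The partial derivatives of $r_j^2/2$ with respect to $\lambda_j$ and $g_j$ are $-\alpha_jr_j$ and $\beta_jr_j$. The matrix $H=\nabla F+\sum_j\nu_j\nabla^2g_j$ has a positive semidefinite symmetric part.

*Step 1: The gradient.* Differentiating the identity in (4) gives

$$\nabla W=\frac{2W^2}{W^2+\|S\|^2}\,\xi,\qquad \xi=\nabla\theta+\frac{\nabla\|S\|^2}{2W}.\tag{11}$$

Put

$$d_x=x+s/W,\qquad d_\mu=\mu-h/W,\qquad e_j=\nabla g_j^\top d_x-g_j .$$

The components of $\xi$ with respect to $x$, $\lambda_j$, and $\mu$ are

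$$\begin{aligned}
\xi_x&=s+H^\top d_x+\sum_j(\beta_jr_j/W-\nu_j)\nabla g_j-A^\top d_\mu,\\
\xi_j&=2\lambda_j^+e_j-\alpha_jr_j/W,\\
\xi_\mu&=Ad_x-h .
\end{aligned}$$

*Step 2: The direction.* Complete $d=\operatorname{col}(d_x,d_\lambda,d_\mu)$ by

$$d_{\lambda,j}=\lambda_j-\tfrac12\lambda_j^++c_j,\qquad
c_j=\begin{cases}-2(|e_j|+1/W),&r_j>0>e_j,\\ 1/W,&r_j<0<e_j,\\ 0,&\text{otherwise.}\end{cases}$$

Convexity gives $e_j\ge-g_j(-s/W)$. Hence $|c_j|\le2g_j(-s/W)^++2/W$ in all three cases, and $\|d\|\le D$.

In $\langle\xi,d\rangle$, the terms $\pm d_\mu^\top Ad_x$ cancel. So do the terms $\pm\nu_je_j$, because $2\lambda_j^+(\lambda_j-\frac12\lambda_j^+)=\nu_j$. What remains is

$$\langle\xi,d\rangle=d_x^\top Hd_x+\theta+\frac{\|s\|^2+\|h\|^2}{W}+\sum_j\Big(\frac{P_j}{W}+Q_j\Big),\tag{12}$$

where

$$P_j=r_j\big[\beta_jg_j-\alpha_j(\lambda_j-\tfrac12\lambda_j^+)\big],\qquad Q_j=\beta_jr_je_j/W+c_j\xi_j .$$

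*Step 3: $P_j\ge r_j^2/2$.* If $\lambda_j\le0$, then $P_j=r_j^2$ by (10). If $\lambda_j>0$, then $P_j=\frac12r_j^2+\frac12\beta_jr_jg_j$, and $r_j$ has the sign of $g_j$.

*Step 4: $Q_j\ge0$.* This is immediate if $r_je_j\ge0$.

If $r_j<0<e_j$, then $|r_j|\le\lambda_j$ by (4). Hence $c_j\xi_j\ge2\lambda_je_j/W\ge\beta_j|r_j|e_j/W$, as required.

Now let $r_j>0>e_j$. We have

$$r_j=\alpha_jr_j+r_j\lambda_j/\rho_j\le\alpha_jr_j+2\lambda_j^+,$$

because $r_j\le2\rho_j$ when $\lambda_j>0$. Keeping only the cross terms in the product below gives

$$c_j\xi_j=2\Big(|e_j|+\frac1W\Big)\Big(2\lambda_j^+|e_j|+\frac{\alpha_jr_j}W\Big)\ge\frac{2|e_j|}W\,(2\lambda_j^++\alpha_jr_j)\ge\frac{\beta_jr_j|e_j|}W .$$

*Step 5: Conclusion.* By (12), Steps 3 and 4, and (4),

$$\langle\xi,d\rangle\ge\theta+\frac{\|S\|^2}{2W}=\frac W2 .$$

Thus $\|\xi\|\ge W/(2D)$, and (11) gives (5). ∎

### B. Proof of Lemma III.4

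(i) Fix $x^\star\in X^\star$, and suppose $z_i\in\Omega_w$ with $\|x_i\|\to\infty$. Since $X^\star$ is bounded, we may assume $z_i\notin\mathcal S$. Pass to a subsequence along which $(x_i-x^\star)/\|x_i-x^\star\|\to u$.

For $y\in X$, monotonicity gives $\Gamma(z_i,y)\ge\langle F(y),x_i-y\rangle$. By (6), this quantity is bounded above, so $\langle F(y),u\rangle\le0$. Taking $y=x^\star$ in (6) also gives

$$\|r(z_i)\|^2+\|h(x_i)\|^2\le w^2(1+\|x^\star\|^2)+2w\|F(x^\star)\|\,\|x_i-x^\star\|.$$

By (4), both $g(x_i)^+$ and $h(x_i)$ are therefore $o(\|x_i\|)$.

Fix $\tau>0$. The point $x_\tau=x^\star+\tau u$ is the limit of convex combinations of $x^\star$ and $x_i$ with weight $\tau/\|x_i-x^\star\|$ on $x_i$. Convexity then gives $x_\tau\in X$. For every $y\in X$,

$$\langle F(y),y-x_\tau\rangle\ge\langle F(y),y-x^\star\rangle\ge\langle F(x^\star),y-x^\star\rangle\ge0 .$$

Following Minty's argument, replace $y$ by $x_\tau+a(y-x_\tau)$, divide by $a$, and let $a\downarrow0$. This shows that $x_\tau\in X^\star$ for all $\tau>0$, contradicting boundedness.

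(ii) In case (a), use (7). In case (b), part (i) shows that $\Gamma(z,x^\star)\ge\langle F(x),x-x^\star\rangle$ is bounded below on $\Omega_w$. Multiplying (6) by $2W$ then bounds $s$, $r$, and $h$.

(iii) For each fixed $y$, Lemma III.3 and part (i) show that $-\nu^\top g(y)-\mu^\top h(y)$ is bounded above on $\Omega_w$. Taking $y$ to be a Slater point $\bar x$ bounds $\nu$, and hence $\lambda^+$. Taking $y$ to be $\bar x$ plus or minus each coordinate vector then bounds $A^\top\mu$, and hence $\mu$. Finally, $\lambda_j\ge-r_j$ is bounded below by (ii). The set $\Omega_w$ is closed, so it is compact. ∎

### C. Proof of Theorem IV.1

*Step 1: No early escape.* By Lemmas III.1 and III.2, the right side of (2) is continuous off $\mathcal S$. Let $[0,t_+)$ be the interval of a trajectory. The chain rule gives $\dot V=-\sigma(V,t)$. Since $\sigma$ is locally Lipschitz in $V>0$, we obtain $V(z(t))=v(t)$ and $t_+\le T_{\rm s}$.

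Suppose $t_+<T_{\rm s}$. Then $W$ stays in a compact subinterval of $(0,\infty)$, and $\sigma$ is bounded. By Lemma III.4(ii), $S$ and $s/W$ are bounded. Hence $D\le\|z\|+C$ in (5) for some constant $C$, and

$$\|\dot z\|=\frac{\sigma}{W\|\nabla W\|}\le C'(1+\|z\|).$$

By Grönwall's inequality, the trajectory stays in a compact subset of $\{V\ge v(t_+)\}$. It can therefore be continued past $t_+$, which is a contradiction. Thus $t_+=T_{\rm s}$ and $W(z(t))\to0$.

*Step 2: Limits.* Suppose $x(t_i)\to x_\infty$ with $t_i\to T_{\rm s}$, and fix $y\in X$. Along this sequence, $\Gamma(z,y)\ge\langle F(x),x-y\rangle$ is bounded below. Multiplying (6) by $2W$ shows that $r\to0$ and $h\to0$, so $x_\infty\in X$ by (4). Dropping the squares in (6) gives $\langle F(x_\infty),x_\infty-y\rangle\le0$. This proves (i).

Part (ii) is (7) with $W=\sqrt{2v}$. Part (iii) follows from (i) and Lemma III.4(i).

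In (iv), the trajectory is bounded by Lemma III.4(iii), and all its cluster points are zeros of $V$. Thus $\mathcal S$ is nonempty and compact, and $\operatorname{dist}(z(t),\mathcal S)\to0$. The sets $\Omega_w$ are nested, compact, forward-invariant neighborhoods of $\mathcal S$ whose intersection is $\mathcal S$. This gives Lyapunov stability. ∎

### D. Proof of Theorem V.1

*Step 1: $M$ is monotone.* Let $\Delta$ denote the difference of values at two states, and put $\omega=\lambda-\hat\nu$. Convexity and $\hat\nu\ge0$ give $\langle\Delta(\nabla g^\top\hat\nu),\Delta x\rangle\ge\langle\Delta\hat\nu,\Delta g\rangle$. Hence

$$\langle\Delta M,\Delta z\rangle\ge\langle\Delta\hat\nu,\Delta(g+\omega)\rangle+\|\Delta\omega\|^2\ge0 .$$

The last inequality holds because $\hat\nu=\max(\lambda+g,0)$ and $g+\omega=\min(\lambda+g,0)$ are componentwise nondecreasing functions of $\lambda+g$. As the zero set of a continuous monotone map, $\mathcal K$ is closed and convex.

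*Step 2: An auxiliary flow.* The field $\hat d$ is locally Lipschitz off $\mathcal K$. Let $\zeta$ solve $\zeta'=-\hat d(\zeta)$ with $\zeta(0)=z(0)$, on its maximal interval $[0,\tau_+)$. The identity $\hat W^2=2\hat W\hat\theta+\|M\|^2$ implies

$$\|\hat d\|^2=1+\|\zeta\|^2,\qquad \langle M,\hat d\rangle=\hat W-\hat\theta>0 .$$

Differentiating the same identity along $\zeta$ gives, almost everywhere,

$$(\hat W-\hat\theta)\hat W'=-\hat W\langle M',\zeta'\rangle-\hat W\langle M,\hat d\rangle .$$

Monotonicity gives $\langle M',\zeta'\rangle\ge0$. Therefore $\hat W'\le-\hat W$ and $\hat V'\le-2\hat V$.

*Step 3: The orbit converges.* If $\tau_+<\infty$, the linear growth of $\hat d$ bounds $\zeta$ and $\zeta'$. Then $\zeta$ has a limit, which lies in $\mathcal K$ by maximality.

If $\tau_+=\infty$, we use the standard Tikhonov argument [20]. Let $z^\dagger$ be the least-norm point of $\mathcal K$, and put $a=\frac12\|\zeta-z^\dagger\|^2$. By monotonicity,

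$$a'\le-\langle\zeta,\zeta-z^\dagger\rangle=-2a-\langle z^\dagger,\zeta-z^\dagger\rangle .$$

The right side is negative when $\|\zeta-z^\dagger\|>\|z^\dagger\|$, so $\zeta$ is bounded. Its cluster points lie in $\mathcal K$ because $\hat W\to0$. The least-norm property then gives $\liminf\langle z^\dagger,\zeta-z^\dagger\rangle\ge0$, and the differential inequality yields $a\to0$.

*Step 4: Time change.* The solution of (9) is $z(t)=\zeta(\tau(t))$, where $\dot\tau=\sigma/(2\hat V)$ and $\tau(0)=0$. Step 2 gives $d\hat V/dt\le-\sigma(\hat V,t)$ almost everywhere. By comparison, $\hat V\le v$ and $t_+\le T_{\rm s}$.

Suppose $\tau(t)$ had a limit below $\tau_+$ as $t\to t_+$. Then $z(t)$ would converge to a point outside $\mathcal K$. This would force $t_+<T_{\rm s}$ and allow the solution to be continued. Hence $\tau(t)\to\tau_+$, and Step 3 completes the proof. ∎

### E. Proof of Theorem VI.1

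In this subsection, $s$ and $r$ denote the first two blocks of $S_\varepsilon$. Define $\alpha_j,\beta_j>0$ as in Appendix A, now with $\rho_j=(\lambda_j^2+g_j^2+\varepsilon^2)^{1/2}$. Let $\ell_j=\ell(\lambda_j)=d\tilde\lambda_j/d\lambda_j\in(0,1)$ and $H=\nabla^2J+\sum_j\tilde\lambda_j\nabla^2g_j\succeq mI$.

*Step 1: An identity.* The components of $\pi=-\nabla V_\varepsilon$ are

$$\pi_x=-Hs-\sum_j\beta_jr_j\nabla g_j-A^\top h,\qquad \pi_j=\alpha_jr_j-\ell_j\nabla g_j^\top s,\qquad \pi_\mu=-As .$$

Multiply the first equation by $s^\top$ and eliminate $\nabla g_j^\top s$ using the second. This gives

$$h^\top\pi_\mu=s^\top\pi_x+s^\top Hs+\sum_j\frac{\alpha_j\beta_jr_j^2-\beta_jr_j\pi_j}{\ell_j}.\tag{13}$$

If $\pi=0$, then (13) forces $s=0$ and $r=0$. It follows that $A^\top h=0$, so $h=0$. Thus (2) is defined wherever $V_\varepsilon>0$.

*Step 2: Bounds on the initial sublevel set.* Let $\Omega=\{V_\varepsilon\le V_\varepsilon(z(0))\}$. Since $r_j\ge g_j$, on $\Omega$ the point $x$ lies in a set of the form $\{g_j\le C\text{ for all }j,\ \|h\|\le C\}$. This closed convex set has the same recession cone as $X$, so it is bounded [23, Thms. 8.4, 8.7]. Since also $r_j\ge-\lambda_j$, there is $B>0$ with $|g_j|\le B$ and $\lambda_j\ge-B$ on $\Omega$.

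*Step 3: A corrected Lagrangian.* Put $\lambda_0=\varepsilon^2/(4B)$ and

$$\Pi(a)=\int_0^a\frac{\varepsilon^2\ell(u)}{2\max(u,\lambda_0)}\,du,\qquad L=J+\tilde\lambda^\top g+\mu^\top h+\sum_j\Pi(\lambda_j).$$

By (13),

$$\langle\nabla L,\pi\rangle=s^\top Hs+2s^\top\pi_x+\sum_j\Big(\frac{\alpha_j\beta_jr_j^2}{\ell_j}+E_j\pi_j\Big),\tag{14}$$

where $E_j=\ell_jg_j+\Pi'(\lambda_j)-\beta_jr_j/\ell_j$.

*Step 4: $E_j^2\le C_0\,\alpha_j\beta_jr_j^2/\ell_j$ on $\Omega$ for some $C_0$.* Drop the index and treat $(\lambda,g)$ as variables in $[-B,\infty)\times[-B,B]$. We have

$$r(\rho+\lambda-g)=\varepsilon^2+2\lambda g .$$

If $r=0$, then $\lambda-g=\rho>0$ and $-2\lambda g=\varepsilon^2$, which imply $\lambda\ge2\lambda_0$. Hence $r\ne0$ on the compact part $\lambda\le\lambda_0$, and the bound holds there by continuity.

For $\lambda\ge\lambda_0$,

$$E=r\Big[\frac{\ell(\rho+\lambda-g)}{2\lambda}-\frac\beta\ell\Big].$$

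As $\lambda\to\infty$, each of $\ell$, $\beta$, and $(\rho+\lambda-g)/(2\lambda)$ equals $1+O(1/\lambda)$, uniformly in $|g|\le B$. The bracket is therefore $O(1/\lambda)$. Also,

$$\alpha=\frac{g^2+\varepsilon^2}{\rho(\rho+\lambda)}\ge\frac{\varepsilon^2}{2\rho^2}.$$

The squared bracket times $\ell/(\alpha\beta)$ is thus continuous and bounded for $\lambda\ge\lambda_0$, which proves the bound.

*Step 5: The multipliers are bounded.* Completing squares in (14) gives $\langle\nabla L,\pi\rangle\ge-C_1\|\pi\|^2$ on $\Omega$, with $C_1=\max(1/m,C_0/4)$. Since $\dot z$ is a positive multiple of $\pi$, the function $L-C_1V_\varepsilon$ is nondecreasing along the trajectory. In particular, $L(z(t))$ is bounded below.

Let $\bar x$ be a Slater point, with $g_j(\bar x)\le-\kappa<0$ for all $j$. The function $L$ is convex in $x$ with $\nabla_xL=s$, so

$$L(z)\le J(\bar x)+s^\top(x-\bar x)+\sum_j\big(\Pi(\lambda_j)-\kappa\lambda_j^+\big).$$

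Here $s$ and $x$ are bounded, and $\Pi(a)\le C\log(2+a^+)$ for some constant $C$. Hence $\lambda(t)$ is bounded. The definition of $s$ and the full row rank of $A$ then bound $\mu(t)$.

The trajectory is therefore bounded and satisfies $V_\varepsilon(z(t))=v(t)$. By Step 1, it can be continued up to $T_{\rm s}$. Every cluster point at $T_{\rm s}$ is a zero of $S_\varepsilon$ and so equals $z_\varepsilon^\star$. ∎
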